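# The Number of Boundary Actuators Needed for Rapid Stabilization of Multi-Dimensional Hyperbolic Balance Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many scalar boundary inputs are needed to stabilize a diagonal system of hyperbolic balance laws in $L^2$ at a prescribed rate $\gamma$. The domain is bounded and convex, of dimension $d\ge2$. The velocities are constant and in general position, and their convex hull contains the origin. In the worst case over a ball of bounded couplings the answer is $\exp((2\tau+o(1))\gamma)$, where $\tau>0$ is a mean flight time determined by the domain and the velocities. Thus $m$ inputs guarantee a rate asymptotic to $(\log m)/(2\tau)$ and no more. The lower bound holds for all choices of actuators and controls, and arbitrarily small continuous couplings come arbitrarily close to its exponent. We compute $\tau$ for a disc and for a simplex.

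## 1 Introduction

In one space dimension the inflow of a system of $n$ hyperbolic balance laws consists of $n$ numbers. Weighted Lyapunov functions give conditions under which a boundary feedback is stabilizing, see [2]. Backstepping shows, for distinct speeds and regular coefficients, that finitely many scalar inputs even achieve extinction in finite time, see e.g. [4].

Herty and Thein [8] carried the Lyapunov approach over to diagonal systems in several dimensions, and in [9] to symmetric systems. Discrete-velocity kinetic models are treated by Yang and Yong [14], and quasilinear systems with non-characteristic boundary by Yang [13]. For collinear velocity fields, Belhadjoudja [3] obtains finite-time stabilization with controls that vary freely along the inflow boundary. The explicit feedback laws in [8, Remark 3.3] are much more economical. They use one scalar input, or one per component, applied uniformly on a boundary patch. However, the zero input also satisfies the boundary inequality of [8, Theorem 2.1], so the rate certified there is one which the uncontrolled system already has. This leaves open how much can be gained with finitely many inputs, if their spatial profiles and the feedback law are chosen freely.

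We answer this question for constant velocities in general position on a convex domain. If the origin lies outside the convex hull of the velocities, no input is needed for any rate. Otherwise the worst-case number of inputs grows exponentially with the rate, and we determine the exponent in every dimension $d\ge2$. To our knowledge neither an upper nor a lower bound of this kind was known.

Several tools are classical. The link between the number of inputs and eigenvalue multiplicities goes back to Fattorini [7] and Triggiani [12], and is worked out for parabolic systems by Badra and Takahashi [1]. Eventual compactness of transport semigroups goes back to Jörgens [10]. Bounding determinants by singular values is standard in resonance counting [5], and Hadamard matrices are the usual source of bounded kernels with many large singular values. The new parts are the exponent, the multiplicity estimate which produces it, and the couplings which show that it is sharp.

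The results are stated in Section 2 and proved in Section 3. Examples follow in Section 4.

## 2 Stabilization with Finitely Many Boundary Actuators

Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be bounded, open and convex with outer normal $\nu$. For $i=1,\dots,n$ we consider

$$
\begin{cases}
\partial_t w_i+a_i\cdot\nabla w_i+(B(x)w)_i=0,& x\in\Omega,\\
w_i(t,x)=h_i(t,x),& x\in\Gamma_i^-,\\
w(0,x)=w_0(x),& x\in\Omega .
\end{cases}\tag{2.1}
$$

Here $a_i\in\mathbb R^d$ is constant, $\Gamma_i^\pm=\{x\in\partial\Omega:\pm a_i\cdot\nu>0\}$, and $B$ is a bounded measurable real $n\times n$ matrix. We write $\mathcal B_M$ for the set of couplings whose entries are bounded by $M$ in absolute value. The velocities are assumed to be in general position:

$$
\text{any $d$ or fewer of the vectors } a_1,\dots,a_n \text{ are linearly independent.}\tag{G}
$$

The state and input spaces are

$$
H=L^2(\Omega)^n,\qquad \mathcal U=\prod_{i=1}^n L^2(\Gamma_i^-,|a_i\cdot\nu|\,dS).
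$$

For $w_0\in H$ and $h\in L^2_{loc}([0,\infty);\mathcal U)$, integration along characteristics and Duhamel's formula give a unique solution $w\in C([0,\infty);H)$. It depends boundedly on the data on bounded time intervals.

A control with $m$ *actuators* has the form

$$
h(t,x)=\sum_{k=1}^m u_k(t)g_k(x),\qquad g_1,\dots,g_m\in\mathcal U .\tag{2.2}
$$

For $\gamma\ge0$ let $m(\gamma,B)$ be the least $m\ge0$ for which there are profiles $g_1,\dots,g_m$ such that every $w_0\in H$ admits some $u\in L^2_{loc}([0,\infty);\mathbb R^m)$ with $e^{\gamma t}\|w(t)\|\to0$. The profiles may depend on $\gamma$ and $B$. Since $u$ is arbitrary, a lower bound on $m(\gamma,B)$ applies to nonlinear, dynamic and time-varying feedback alike. The spatially uniform controls of [8] have $m\le n$.

The exponent is defined as follows. A *path* is a polygonal curve $[0,T]\to\overline\Omega$ whose velocity takes values in $\{a_1,\dots,a_n\}$, and $T$ is its duration. A *leg* is a path which uses at most $d-1$ different velocities. In the plane a leg is simply a segment. Let $T_\ell$ be the supremum of the durations of paths composed of at most $\ell$ legs. By (G) we have $T_1<\infty$, and clearly $T_{\ell+\ell'}\le T_\ell+T_{\ell'}$. Hence we can put

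$$
\tau:=\lim_{\ell\to\infty}\frac{T_\ell}{\ell}=\inf_{\ell\ge1}\frac{T_\ell}{\ell}.\tag{2.3}
$$

If $0\in\operatorname{conv}\{a_i\}$, closed paths exist and $\tau>0$. Otherwise all durations are bounded and $\tau=0$.

**Theorem 2.1.** *Assume (G).*

*(i) For every $M>0$ there is a constant $C$, depending only on $\Omega$, the velocities and $M$, such that*
$$
m(\gamma,B)\le C(1+\gamma)^d e^{2\tau\gamma}\qquad\text{for all }\gamma\ge0,\ B\in\mathcal B_M .
$$
*With $m(\gamma,B)$ suitable actuators the rate is achieved by a bounded linear state feedback. If $0\notin\operatorname{conv}\{a_i\}$, then $m(\gamma,B)=0$.*

*(ii) Let $0\in\operatorname{conv}\{a_i\}$. For every integer $r\ge0$ and every $\varepsilon>0$ there is a coupling $B\in C^r_c(\Omega)$ with $\|B\|_{C^r}\le\varepsilon$ and*
$$
\liminf_{\gamma\to\infty}\frac{\log m(\gamma,B)}{\gamma}\ge\frac{2\tau}{2r+1}-\varepsilon .
$$

*(iii) Let $0\in\operatorname{conv}\{a_i\}$. For every positive function $\omega(\gamma)=o(\gamma)$ there is $B\in C_c^\infty(\Omega)$ with $m(\gamma,B)\ge e^{\omega(\gamma)}$ for all large integers $\gamma$.*

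Part (i), part (ii) with $r=0$, and monotonicity in $\gamma$ give the sharp law.

**Corollary 2.2.** *Assume (G) and $0\in\operatorname{conv}\{a_i\}$. For every $M>0$,*
$$
\lim_{\gamma\to\infty}\frac1\gamma\log\sup_{B\in\mathcal B_M}m(\gamma,B)=2\tau .
$$
*Equivalently, the supremum of the rates attainable with $m$ actuators for every $B\in\mathcal B_M$ is $(1+o(1))\frac{\log m}{2\tau}$ as $m\to\infty$.*

The lower bound comes from multiple eigenvalues, so one may suspect that it concerns exceptional couplings only. Once a cost is prescribed, however large, it is typical in the sense of Baire. Fix any function $\kappa:\mathbb N\to[1,\infty)$. For $\gamma\in\mathbb N$ define $m_\kappa(\gamma,B)\in\mathbb N_0\cup\{\infty\}$ like $m(\gamma,B)$, but with the requirement

$$
\sup_{t\ge0}e^{\gamma t}\|w(t)\|\le\kappa(\gamma)\|w_0\|,\qquad \|h\|_{L^2(0,\infty;\mathcal U)}\le\kappa(\gamma)\|w_0\| .\tag{2.4}
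$$

**Theorem 2.3.** *Assume (G) and $0\in\operatorname{conv}\{a_i\}$, and fix $M>0$ and $\kappa$. Equip $\mathcal B_M$ with the $L^1$ metric, which is complete. Then for a residual set of $B\in\mathcal B_M$,*
$$
\limsup_{\gamma\to\infty}\frac{\log m_\kappa(\gamma,B)}{\gamma}\ge2\tau .
$$

The role of (G) is discussed in Remark 3.6.

## 3 Proof of Theorems 2.1 and 2.3

We first express $m(\gamma,B)$ through eigenvalue multiplicities, then estimate these from above, and finally construct couplings which nearly attain the estimate. Spaces are complexified where needed, and functions on $\Omega$ are extended by zero.

### 3.1 Reduction to Multiplicities

Let $S(t)$ be the semigroup of (2.1) with $h=0$, and let $A$ be its generator.

**Lemma 3.1.** *We have*
$$
m(\gamma,B)=\max_{\operatorname{Re}\lambda\ge-\gamma}\dim\ker(A-\lambda)<\infty,
$$
*and this number of actuators suffices for a bounded linear state feedback.*

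*Proof. Compactness.* The Dyson–Phillips series in powers of $B$ converges to $S(t)$ in norm. Its terms are indexed by words $(i_0,\dots,i_k)$. Each term is an integral over the simplex $t_0+\dots+t_k=t$, $t_q\ge0$, of a translation by $\sum_q t_qa_{i_q}$ multiplied by a bounded function. Let $J$ be the set of letters of the word.

If $0\notin\operatorname{conv}\{a_j:j\in J\}$, the term vanishes for $t>t_*$, where $t_*$ depends only on $\Omega$ and the velocities. In particular, if $0\notin\operatorname{conv}\{a_i\}$ then $S(t)=0$ for $t>t_*$, and $m(\gamma,B)=0$.

If $0\in\operatorname{conv}\{a_j:j\in J\}$, then $|J|\ge d+1$ by (G). The affine hull of these velocities contains $0$, so it equals their span $\mathbb R^d$. The image of the Lebesgue measure of the simplex under $(t_q)\mapsto\sum_q t_qa_{i_q}$ therefore has a bounded density, and the term has a bounded integral kernel.

Thus $S(t)$ is compact for $t>t_*$. By [6, Section V.3], the spectrum of $A$ in $\{\operatorname{Re}\lambda\ge-\gamma\}$ consists of finitely many eigenvalues, the associated spectral projection $\Pi$ has finite rank, and $\|S(t)(I-\Pi)\|\le Ce^{-\gamma't}$ for some $\gamma'>\gamma$. Consequently $\ker(A-\lambda)$ and $\ker(A^*-\bar\lambda)$ have equal dimension.

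*Necessity.* The domain of $A^*$ consists of the $\psi\in H$ with $a_i\cdot\nabla\psi_i\in L^2$ and $\psi_i=0$ on $\Gamma_i^+$. Such a $\psi$ has an inflow trace $\psi^-\in\mathcal U$, and

$$
\frac{d}{dt}\langle w,\psi\rangle=\langle w,A^*\psi\rangle+\langle h,\psi^-\rangle_{\mathcal U}.\tag{3.1}
$$

Suppose $\dim\ker(A^*-\bar\lambda)>m$ with $\operatorname{Re}\lambda\ge-\gamma$. Given $m$ profiles, some nonzero $\psi$ in this kernel has $\psi^-$ orthogonal to all of them. Then $\langle w(t),\psi\rangle=e^{\lambda t}\langle w_0,\psi\rangle$ for every control, and the required decay fails for a suitable real $w_0$.

*Sufficiency.* First, $\psi\mapsto\psi^-$ is injective on $\ker(A^*-\bar\lambda)$. Indeed, let $\psi^-=0$ and choose $\zeta$ with $a_i\cdot\zeta\ne0$ for all $i$. Each $\psi_i$ vanishes at both ends of almost every chord in direction $a_i$. Integration by parts along the chords gives, for $c>0$,

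$$
c\,|a_i\cdot\zeta|\,\|e^{c\zeta\cdot x}\psi_i\|\le\|e^{c\zeta\cdot x}a_i\cdot\nabla\psi_i\|\le C\|e^{c\zeta\cdot x}\psi\|,
$$

with $C$ independent of $c$. Taking $c$ large yields $\psi=0$.

Let $m$ be the maximal multiplicity. Let $V\subset\mathcal U$ be the finite-dimensional real space spanned by the real and imaginary parts of the traces of the relevant adjoint eigenfunctions. For an eigenspace with basis $\psi^1,\dots,\psi^q$, the determinant $\det(\langle g_k,(\psi^j)^-\rangle)_{j,k\le q}$ is a polynomial in $(g_k)\in V^m$. It is nonzero, since on the complexification it takes the value of a Gram determinant. We choose $(g_k)$ outside the zero sets of these finitely many polynomials.

By (3.1), $\Pi w$ solves a real finite-dimensional control system, which now passes the Hautus test. Pole placement gives a feedback $u=F\Pi w$ under which $\Pi w$ and $u$ decay like $e^{-\gamma' t}$. For $0\le s\le1$ we have

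$$
\|w(t+s)-S(s)w(t)\|\le C\|u\|_{L^2(t,t+1)}.
$$

Applying $I-\Pi$ and summing over unit time intervals shows that $(I-\Pi)w$ decays at every rate below $\gamma'$. ∎

### 3.2 Estimating the Multiplicities

For $\alpha>0$ and $\lambda\in\mathbb C$ define bounded operators on $L^2(\Omega)$ by

$$
R_i^\alpha(\lambda)f(x)=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}e^{-\lambda t}f(x-ta_i)\,dt,
$$

and put $R^\alpha=\operatorname{diag}(R_i^\alpha)$. Convexity of $\Omega$ gives $R^{1/2}R^{1/2}=R^1$. The equation $Aw=\lambda w$ is equivalent to

$$
w=-R^1(\lambda)Bw.\tag{3.2}
$$

If $w$ solves (3.2), then $v=-R^{1/2}Bw$ satisfies $w=R^{1/2}v$ and $v=Kv$, where $K=-R^{1/2}BR^{1/2}$. It therefore suffices to bound $\dim\ker(I-K(\lambda))$.

**Expansion in words.** For a word $\mathbf i=(i_0,\dots,i_k)$ with $k\ge1$, let $K_{\mathbf i}=K_{i_0i_1}\cdots K_{i_{k-1}i_k}$. With $y_0=x$ and $y_{q+1}=y_q-t_qa_{i_q}$,

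$$
K_{\mathbf i}f(x)=(-1)^k\int_{(0,\infty)^{k+1}}\frac{e^{-\lambda(t_0+\dots+t_k)}}{\pi\sqrt{t_0t_k}}\prod_{q=1}^kB_{i_{q-1}i_q}(y_q)\,f(y_{k+1})\,dt .\tag{3.3}
$$

Only paths $y_{k+1},\dots,y_0$ lying in $\Omega$ contribute.

Suppose that the set $J$ of letters has at most $d$ elements. Let $\theta_j$ be the total time spent with velocity $a_j$. By (G), $\theta_j<D$ for a constant $D\ge1$ depending only on $\Omega$ and the velocities. Let $\alpha_j\ge\frac12$ count the occurrences of $j$, where the first and the last position of the word count one half each. Integrating the weight $(\pi\sqrt{t_0t_k})^{-1}$ at fixed $\theta$ gives $\prod_j\theta_j^{\alpha_j-1}/\Gamma(\alpha_j)$. Since $\sum_j\alpha_j=k$, some $\alpha_j$ is at least $k/d$. Hence, for $\operatorname{Re}\lambda\ge0$,

$$
|K_{\mathbf i}f(x)|\le \frac{C(MD)^k}{\Gamma(k/d)}\int_{(0,D)^J}\prod_{j\in J}\theta_j^{-1/2}\,\Big|f\Big(x-\sum_{j\in J}\theta_ja_j\Big)\Big|\,d\theta .\tag{3.4}
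$$

For general $\lambda$ there is an additional factor $e^{dD|\lambda|}$. There are $n^{k+1}$ words of length $k+1$, so the constants in (3.4) are summable over all words.

Call a word *complete* if it has $d$ different letters and its last letter occurs only once. Define an entire operator-valued function $G(\lambda)$ by letting $G_{ij}$ be the sum of $K_{\mathbf i}$ over all complete words from $i$ to $j$.

If $v=Kv$, we substitute this identity repeatedly into every term whose word is not yet complete. After $k$ steps the remainder is a sum over words of length $k+1$ with fewer than $d$ letters. It tends to zero by (3.4). Therefore

$$
\ker(I-K(\lambda))\subset\ker(I-G(\lambda)).
$$

**Singular values.** Let $\operatorname{Re}\lambda\ge0$. For $|J|=d$ the $\theta_j$ are linear coordinates for $x-y$. By (3.4), the part of $G$ belonging to $J$ has an integral kernel bounded by $C\prod_j\theta_j^{-1/2}\mathbf 1_{(0,D)}(\theta_j)$.

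We split this kernel according to whether $\min_j\theta_j>\delta$, where $0<\delta\le\frac12$. The first part has Hilbert–Schmidt norm at most $C\log^{d/2}(1/\delta)$. By Young's inequality the second has operator norm at most $C\delta^{1/2}$. Choosing $\delta=1/(k+1)$, we find that the singular values of $G$ satisfy

$$
\sigma_k(G)\le Ck^{-1/2}\log^{d/2}(k+1).
$$

The norm of the $N$-th exterior power is the product of the first $N$ singular values [11, Chapter 1]. Using $N!\ge(N/e)^N$ we obtain

$$
\|{\textstyle\bigwedge^N}G(\lambda)\|\le\epsilon_N^N,\qquad \epsilon_N:=CN^{-1/2}\log^{d/2}(N+1),\qquad \operatorname{Re}\lambda\ge0.\tag{3.5}
$$

**Continuation to the left half-plane.** The power $G^\ell$ is a sum of terms (3.3) in which $\ell$ complete words are joined at their end letters. A complete word without its last letter has $d-1$ different letters. Every contributing path thus consists of at most $\ell+1$ legs, and $t_0+\dots+t_k\le T_{\ell+1}$. Consequently

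$$
\|G(\lambda)^\ell\|\le C_\ell\, e^{-T_{\ell+1}\operatorname{Re}\lambda}\qquad\text{for }\operatorname{Re}\lambda\le0.\tag{3.6}
$$

Let $-\gamma\le\operatorname{Re}\lambda_0\le0$, and let $v_1,\dots,v_N$ be orthonormal in $\ker(I-G(\lambda_0))$. The entire function

$$
\Delta(\lambda)=e^{NT_{\ell+1}\lambda}\det\big(\langle G(\lambda)^\ell v_j,v_k\rangle\big)_{j,k\le N}
$$

is bounded in the left half-plane by (3.6). On the imaginary axis $|\Delta|\le\epsilon_N^{N\ell}$ by (3.5). The Phragmén–Lindelöf principle gives

$$
e^{-NT_{\ell+1}\gamma}\le|\Delta(\lambda_0)|\le\epsilon_N^{N\ell}.
$$

We take the $N\ell$-th root and let $\ell\to\infty$. As $\epsilon_N$ does not depend on $\ell$, this yields $e^{-\tau\gamma}\le\epsilon_N$. For $\operatorname{Re}\lambda_0>0$, (3.5) gives $1\le\epsilon_N$ directly. In both cases

$$
N\le C\log^d(N+1)\,e^{2\tau\gamma}.
$$

This implies first $\log(N+1)\le C(1+\gamma)$ and then $N\le C(1+\gamma)^de^{2\tau\gamma}$. Together with Lemma 3.1, this proves Theorem 2.1 (i). ∎

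### 3.3 Choosing a Closed Path

From now on $0\in\operatorname{conv}\{a_i\}$ and $0<\varepsilon<1$.

**Lemma 3.2.** *There is a closed path in $\Omega$ with vertices $x_s$, $s\in\mathbb Z/L\mathbb Z$, and sides $x_s-x_{s-1}=t_sa_{i_s}$, where $t_s>0$ and $i_{s+1}\ne i_s$. Its sides are grouped into an even number $\ell$ of consecutive legs such that*

*(a) each leg uses exactly $d-1$ velocities, and the first velocity of the next leg is not among them;*

*(b) different sides with the same velocity lie on different lines;*

*(c) the duration $T=\sum_st_s$ satisfies $T\ge(1-\varepsilon)\tau\ell$.*

*Proof.* By Carathéodory's theorem and (G), the origin is a positive combination of $d+1$ velocities which span $\mathbb R^d$. Every $z\in\mathbb R^d$ is therefore a combination of these velocities with coefficients in $[0,C|z|]$.

Take a path with at most $q$ legs and duration at least $\tau q-1$. Contract it by the factor $1-\varepsilon/2$ towards an interior point. It then lies in a compact convex subset of $\Omega$ independent of $q$, so it can be closed inside $\Omega$ with a number of sides independent of $q$. For large $q$ we obtain a closed path whose mean duration per leg exceeds $(1-\varepsilon)\tau$. We merge consecutive sides with equal velocity.

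Now traverse this path periodically and cut it anew, making each leg as long as possible. A closed path uses at least $d+1$ velocities, so the new cuts lie at vertices and satisfy (a). By induction, the $k$-th new cut comes no earlier than the $k$-th old one. Since there are finitely many vertices, the sequence of new cuts is eventually periodic. Two of its periods form a closed path with $\ell$ even, satisfying (a) and the strict form of (c).

To obtain (b), keep $x_0$ and the indices $i_s$ fixed and vary $(t_s)$ in the linear space $E=\{t:\sum_st_sa_{i_s}=0\}$. Let $s\ne s'$ be sides with the same index $i$. Let $I$ and $I'$ be the two arcs of sides between them. Each arc contains an index other than $i$. The two sides are collinear exactly when

$$
\sum_{q\in I}t_qa_{i_q}\in\mathbb Ra_i.\tag{3.7}
$$

Suppose (3.7) holds on all of $E$. For the given positive $t$ it is a nontrivial linear relation, so by (G) the vectors $a_i$ and $a_{i_q}$, $q\in I$, span $\mathbb R^d$. Choose $q'\in I'$ with $i_{q'}\ne i$. Expanding $a_{i_{q'}}$ in these vectors gives a $t\in E$ with $t_{q'}=1$ and support in $I\cup\{s,q'\}$. This $t$ violates (3.7), because $a_{i_{q'}}$ is not parallel to $a_i$.

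Hence (b) fails only on finitely many proper subspaces of $E$, and a small perturbation of $t$ completes the proof. ∎

### 3.4 Constructing the Coupling

We place couplings near the vertices of this path so that $N$ independent beams circulate along it. Each passage from one leg to the next will require a coupling of size $\sqrt N$, which is compensated by the gain $e^{\gamma T}$ along the path.

We begin with a model in which all vertices are moved to the origin. Put

$$
X_s\rho(y)=\int_{\mathbb R}\rho(y-ta_{i_s})\,dt .
$$

**Lemma 3.3.** *There are a ball $Y$ centred at $0$ and constants $C_r$ with the following property. For every power of two $N$ there are real functions $\beta_s\in C_c^\infty(Y)$ such that the cyclic system*

$$
\rho_s=\beta_s\,X_s\rho_{s-1},\qquad s\in\mathbb Z/L\mathbb Z,\tag{3.8}
$$

*has $N$ linearly independent solutions in $C_c^\infty(Y)^L$. Moreover $\|\beta_s\|_{C^r}\le C_r\Lambda_{s,r}$ for all $r$, where $\Lambda_{s,r}=N^{r+1/2}$ if $s$ is the last side of a leg, and $\Lambda_{s,r}=1$ otherwise.*

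*Proof. The kernel.* Fix a real $\phi\in C_c^\infty(0,1)$ with $\int\phi^2=1$. Let $\phi_j(p)=\phi(Np-j+1)$ for $1\le j\le N$. These functions have disjoint supports in $(0,1)$. Let $(\mathsf h_{jk})$ be Sylvester's Hadamard matrix, which is symmetric, has entries $\pm1$, and has square $NI$. Define

$$
k_N(p,p')=\sqrt N\sum_{j,k}\mathsf h_{jk}\phi_j(p)\phi_k(p'),\qquad Qf(p')=\int k_N(p,p')f(p)\,dp .
$$

Then $\|k_N\|_{C^r}\le C_rN^{r+1/2}$. On $\mathcal F=\operatorname{span}\{\phi_j\}$ the operator $Q$ has the matrix $N^{-1/2}(\mathsf h_{jk})$, so $Q^2=I$ there.

*The cutoffs.* Index the legs by $b\in\mathbb Z/\ell\mathbb Z$, and let $v_b$ be the first velocity of leg $b$. By (a) and (G) there is a linear form $\xi_b$ whose kernel is the span of the velocities of leg $b$ and which satisfies $\xi_b(v_{b+1})=1$.

Choose a smooth $\eta_b\ge0$ which is constant in the direction $v_b$, has compact support modulo $\mathbb Rv_b$, and is positive on the segment $[0,1]v_{b+1}$. Since $\xi_b(v_{b+1})=1$, the set

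$$
Z_b=\{0\le\xi_b\le1\}\cap\operatorname{supp}\eta_{b+1}
$$

is compact. Let leg $b$ consist of the sides $s_0,\dots,s_1$, and put

$$
Y_s=[0,1]v_{b+1}+\sum_{q=s_0}^{s}[-R,R]a_{i_q},\qquad s_0\le s\le s_1 .
$$

The velocities of the leg span $\ker\xi_b$, so we can fix $R$ such that $Z_b\subset Y_{s_1}$.

We define smooth functions $\Phi_s\ge0$, positive on $Y_s$, starting with $\Phi_{s_0}=\eta_b$. For $s_0\le s<s_1$, choose $0\le\chi_s\in C_c^\infty(\{\Phi_s>0\})$ positive on $Y_s$, and set

$$
\beta_s=\chi_s/\Phi_s,\qquad \Phi_{s+1}=X_{s+1}\chi_s .
$$

Then $\Phi_{s+1}>0$ on $Y_s+\mathbb Ra_{i_{s+1}}\supset Y_{s+1}$. For the last side we set

$$
\beta_{s_1}=k_N(\xi_b,\xi_{b+1})\,\eta_{b+1}/\Phi_{s_1}.
$$

The numerator is supported in $Z_b$, where $\Phi_{s_1}>0$. Only $k_N$ depends on $N$. This gives the ball $Y$ and the stated bounds.

*The solutions.* For $f\in\mathcal F$ let $f_b=Q^bf$, which is well defined because $\ell$ is even. For $s$ in leg $b$ put $\rho_s=\beta_sf_b(\xi_b)\Phi_s$. We claim that

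$$
X_s\rho_{s-1}=f_b(\xi_b)\Phi_s.\tag{3.9}
$$

If $s>s_0$, then $\rho_{s-1}=f_b(\xi_b)\chi_{s-1}$, and (3.9) follows from $\xi_b(a_{i_s})=0$. If $s=s_0$, then

$$
\rho_{s-1}=k_N(\xi_{b-1},\xi_b)f_{b-1}(\xi_{b-1})\,\eta_b .
$$

In the direction $v_b$ the functions $\xi_b$ and $\eta_b$ are constant, while $\xi_{b-1}$ increases at unit speed. Hence $X_s\rho_{s-1}=(Qf_{b-1})(\xi_b)\,\eta_b$, which is (3.9).

Thus $\rho$ solves (3.8). Restricting (3.9) to $[0,1]v_{b+1}$ recovers $f_b$, so the linear map $f\mapsto\rho$ is injective. ∎

**Proof of Theorem 2.1 (ii) and (iii).** We use one translate of the path for each integer $\gamma\ge\gamma_0$. Fix a vector $z$ which is not parallel to any velocity, and put

$$
\delta=\gamma^{-3},\qquad x_s^\gamma=x_s+z/\gamma,\qquad \mathcal T_s^\gamma=x_s^\gamma+\delta Y+\mathbb Ra_{i_s}.
$$

For large $\gamma_0$ the balls $x_s^\gamma+\delta Y$ lie in a fixed compact subset of $\Omega$, and tubes $\mathcal T_s^\gamma$ with the same velocity are pairwise disjoint. For different $s$ the disjointness follows from (b). For equal $s$ it follows from $1/\gamma-1/\gamma'\ge1/(\gamma(\gamma+1))$ when $\gamma'>\gamma$.

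For each $\gamma$ we take a power of two $N=N_\gamma$ and constants $c_s>0$, both to be chosen below. Let $\zeta_s(y)=a_{i_s}\cdot y/|a_{i_s}|^2$. With $\beta_s$ from Lemma 3.3 define

$$
b_s^\gamma(x_s^\gamma+\delta y)=-\frac{c_s}{c_{s-1}}\,\delta^{-1}e^{-\gamma t_s}e^{\gamma\delta(\zeta_{s+1}-\zeta_s)(y)}\beta_s(y),
$$

$$
B=\sum_{\gamma\ge\gamma_0}\sum_s b_s^\gamma\,e_{i_{s+1}}e_{i_s}^T .\tag{3.10}
$$

Here $e_i$ are the unit vectors of $\mathbb R^n$. Convergence is checked below.

*Eigenfunctions.* Fix $\gamma$ and a solution $\rho$ of (3.8). Put

$$
F_s(x_s^\gamma+\delta y)=c_se^{\gamma\delta\zeta_{s+1}(y)}\rho_s(y),\qquad W_s=R^1_{i_s}(-\gamma)F_{s-1},\qquad w=\sum_sW_se_{i_s}.
$$

The function $W_s$ is supported in $\mathcal T_s^\gamma$. For $y\in Y$ we substitute $t=t_s+\delta t'$ in the integral defining $W_s$. If $\gamma_0$ is large, the range $t'>-t_s/\delta$ contains the support of $t'\mapsto\rho_{s-1}(y-t'a_{i_s})$. We obtain

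$$
W_s(x_s^\gamma+\delta y)=c_{s-1}\,\delta\,e^{\gamma t_s}e^{\gamma\delta\zeta_s(y)}X_s\rho_{s-1}(y).
$$

By (3.8) this gives $-b_s^\gamma W_s=F_s$.

The function $b_s^{\gamma'}$ is supported in $\mathcal T_s^{\gamma'}$. By disjointness, on that tube the component $w_{i_s}$ equals $W_s$ if $\gamma'=\gamma$ and vanishes otherwise. Therefore

$$
-Bw=\sum_sF_se_{i_{s+1}},
$$

and $w$ solves (3.2) with $\lambda=-\gamma$. If $w=0$, then all $W_s$ vanish, and so do all $F_s$ and $\rho_s$. Lemma 3.1 now gives

$$
m(\gamma,B)\ge\dim\ker(A+\gamma)\ge N_\gamma\qquad\text{for all integers }\gamma\ge\gamma_0.\tag{3.11}
$$

*Size of the coupling.* Since $\gamma\delta\le1$,

$$
\|b_s^\gamma\|_{C^r}\le C_r\,\delta^{-r-1}\,\frac{c_s}{c_{s-1}}e^{-\gamma t_s}\Lambda_{s,r}.
$$

The product of the $L$ numbers $\frac{c_s}{c_{s-1}}e^{-\gamma t_s}\Lambda_{s,r}$ is $e^{-\gamma T}N^{\ell(r+1/2)}$. We choose the $c_s$ so that these numbers are all equal.

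For (ii), let $N_\gamma$ be the largest power of two with $N_\gamma^{\ell(r+1/2)}\le e^{(1-\varepsilon)\gamma T}$. Then

$$
\|b_s^\gamma\|_{C^r}\le C_r\gamma^{3r+3}e^{-\varepsilon\gamma T/L}.
$$

So (3.10) converges in $C^r$, and its norm tends to zero as $\gamma_0\to\infty$. By (c), (3.11) and monotonicity of $m(\cdot,B)$,

$$
\liminf_{\gamma\to\infty}\frac{\log m(\gamma,B)}\gamma\ge(1-\varepsilon)^2\frac{2\tau}{2r+1}.
$$

As $\varepsilon$ is arbitrary, (ii) follows.

For (iii), let $N_\gamma$ be the least power of two above $e^{\omega(\gamma)}$, and choose the $c_s$ as for $r=0$. For every $r$ we then have

$$
\|b_s^\gamma\|_{C^r}\le C_r\gamma^{3r+3}N_\gamma^r\big(e^{-\gamma T}N_\gamma^{\ell/2}\big)^{1/L}.
$$

This is summable because $N_\gamma=e^{o(\gamma)}$. Hence $B\in C_c^\infty(\Omega)$, and (3.11) gives the claim. ∎

### 3.5 Typical Couplings

**Proof of Theorem 2.3.** We first show that $\{B\in\mathcal B_M:m_\kappa(\gamma,B)\le m\}$ is closed. Let $B^j\to B$ with $B^j$ in this set. We may take the profiles $g_1^j,\dots,g_m^j$ orthonormal. After passing to a subsequence they converge weakly to $g_1,\dots,g_m$.

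Fix $w_0$. By (2.4) the corresponding controls $u^j$ are bounded in $L^2$, and the states $w^j$ are bounded in $L^\infty(0,\infty;H)$. Along a further subsequence they have weak and weak-$*$ limits $u$ and $w$. Testing with products of a function of $t$ and a function of $x$ shows that $h^j\rightharpoonup h=\sum_ku_kg_k$. Moreover $B^jw^j\rightharpoonup Bw$ on bounded time intervals, because $(B^j)^T\psi\to B^T\psi$ in $L^2$ for every $\psi\in L^2$. Passing to the limit in Duhamel's formula shows that $w$ solves (2.1) with the data $B,w_0,h$. The bounds (2.4) persist by lower semicontinuity.

Consequently, for $0<c<2\tau$ and $q\in\mathbb N$, the set

$$
E_{c,q}=\{B\in\mathcal B_M:\ m_\kappa(\gamma,B)\le e^{c\gamma}\text{ for all integers }\gamma\ge q\}
$$

is closed. We claim that it has empty interior.

Take the construction (3.10) with $r=0$ and $(1-\varepsilon)^22\tau>c$. The union of all its tubes meets $\Omega$ in a set of measure at most $C\sum_{\gamma\ge\gamma_0}\gamma^{-3(d-1)}$. Given $B_0\in\mathcal B_M$, replace $B_0$ on this set by the coupling (3.10). For large $\gamma_0$ the resulting $B_1$ belongs to $\mathcal B_M$ and is arbitrarily close to $B_0$ in $L^1$. The eigenfunctions constructed above are supported in the tubes, so they are also eigenfunctions for $B_1$. Thus

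$$
m_\kappa(\gamma+1,B_1)\ge m(\gamma,B_1)\ge N_\gamma\qquad(\gamma\ge\gamma_0),
$$

and $B_1\notin E_{c,q}$. The complement of the union of the sets $E_{c,q}$, with $c$ rational, is the required residual set. ∎

We close this section with three comments.

**Remark 3.4.** If $0\notin\operatorname{conv}\{a_i\}$, there is $\zeta$ with $a_i\cdot\zeta>0$ for all $i$. The weights $\mu_i=-c\,\zeta\cdot x$ with large $c$ in the Lyapunov function of [8] then give every rate for every bounded coupling. Under (G), Theorem 2.1 (iii) shows that for all other velocities no fixed number of actuators has this property, even for a single smooth coupling.

**Remark 3.5.** The lower bound also limits stabilization without a prescribed rate, since $m(0,B-\gamma I)=m(\gamma,B)$. With the source matrix $-\gamma I$ the system is decoupled and dies out in finite time without control. Now add only the level $\gamma$ of (3.10), with $r=0$. This perturbation is smooth, and its supremum norm is exponentially small in $\gamma$. For any fixed $c<2\tau$, a suitable choice of $\varepsilon$ makes at least $e^{c\gamma}$ actuators necessary for all large integers $\gamma$, merely to drive every state to zero.

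**Remark 3.6.** Assumption (G) cannot simply be dropped from Theorem 2.1 (i). Let $\Omega=(0,1)^2$, $a_1=-a_2=(1,0)$, $B_{11}=B_{22}=0$ and $B_{12}=B_{21}=-\pi/2$. For every $f\in L^2(0,1)$ the function

$$
\psi=f(x_2)\big(\cos\tfrac{\pi x_1}2,\ \sin\tfrac{\pi x_1}2\big)
$$

lies in $\ker A^*$. By (3.1), no finite number of actuators stabilizes this system.

## 4 Examples

We compute $\tau$ in two cases. The upper bounds use $\tau\le T_\ell/\ell$, and the lower bounds come from closed paths.

### 4.1 Three Velocities in a Disc

Let $\Omega$ be the disc of radius $R$ about the origin, and let $a_1,a_2,a_3$ be unit vectors with sum zero. The inscribed equilateral triangle with sides in these directions gives $\tau\ge\sqrt3R$.

Conversely, consider two consecutive sides $x-p=ta_i$ and $q-x=t'a_j$ with $i\ne j$, and let $k$ be the third index. The vectors

$$
p^*=\frac{a_k-a_i}{\sqrt3},\qquad x^*=\frac{a_i-a_j}{\sqrt3},\qquad q^*=\frac{a_j-a_k}{\sqrt3}
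$$

have length one and sum zero. Hence

$$
\tfrac{\sqrt3}{2}(t+t')=p^*\cdot(p-x)+q^*\cdot(q-x)=p^*\cdot p+x^*\cdot x+q^*\cdot q\le3R .
$$

Two legs with the same velocity last at most $2R$. Thus $T_2\le2\sqrt3R$ and $\tau=\sqrt3R$. In the worst case this $3\times3$ system needs $\exp((2\sqrt3R+o(1))\gamma)$ actuators.

### 4.2 A Simplex in Any Dimension

Let $\Omega$ be a simplex with vertices $p_j$, $j\in\mathbb Z/(d+1)\mathbb Z$, and let $a_j=p_j-p_{j-1}$. These $d+1$ velocities satisfy (G) and have sum zero. Running through the vertices in cyclic order produces legs of duration $d-1$, so $\tau\ge d-1$.

Any $d-1$ of the edges $[p_{j-1},p_j]$ form disjoint chains. Number the vertices of each chain $0,1,2,\dots$ in the direction of motion, and give the remaining vertices the value $0$. The affine interpolant takes values in $[0,d-1]$ on $\overline\Omega$ and increases at unit speed along each of the chosen velocities. Therefore $T_1\le d-1$ and $\tau=d-1$. The worst-case number of actuators is $\exp((2(d-1)+o(1))\gamma)$.

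## 5 Summary

We have considered diagonal systems with constant velocities in general position on bounded convex domains of dimension $d\ge2$. Either no input is needed for any decay rate, or the worst-case number of inputs over bounded couplings is $\exp((2\tau+o(1))\gamma)$. In the second case the rate that finitely many boundary inputs can guarantee grows only logarithmically with their number, however the spatially uniform controls of [8] are refined.

The exponent is sharp for bounded and for continuous couplings. For $C^r$ couplings with $r\ge1$ we have shown only that it lies between $2\tau/(2r+1)$ and $2\tau$. Variable velocities are not treated. Neither are the Hamilton–Jacobi systems of [8], in which all components share one velocity.

## References

[1] M. Badra and T. Takahashi. On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems. *ESAIM Control Optim. Calc. Var.* 20 (2014), 924–956.

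[2] G. Bastin and J.-M. Coron. *Stability and Boundary Stabilization of 1-D Hyperbolic Systems.* Birkhäuser, 2016.

[3] M. C. Belhadjoudja. Backstepping control of multidimensional coupled first-order hyperbolic PDEs with collinear velocities. arXiv:2606.10539, 2026.

[4] J.-M. Coron, L. Hu and G. Olive. Finite-time boundary stabilization of general linear hyperbolic balance laws via Fredholm backstepping transformation. *Automatica* 84 (2017), 95–100.

[5] S. Dyatlov and M. Zworski. *Mathematical Theory of Scattering Resonances.* AMS, 2019.

[6] K.-J. Engel and R. Nagel. *One-Parameter Semigroups for Linear Evolution Equations.* Springer, 2000.

[7] H. O. Fattorini. Some remarks on complete controllability. *SIAM J. Control* 4 (1966), 686–694.

[8] M. Herty and F. Thein. Stabilization of a multi-dimensional system of hyperbolic balance laws. *Math. Control Relat. Fields* 14 (2024), 1033–1047. Numbering follows arXiv:2207.12006.

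[9] M. Herty and F. Thein. Boundary feedback control for hyperbolic systems. *ESAIM Control Optim. Calc. Var.* 30 (2024), Paper No. 71.

[10] K. Jörgens. An asymptotic expansion in the theory of neutron transport. *Comm. Pure Appl. Math.* 11 (1958), 219–242.

[11] B. Simon. *Trace Ideals and Their Applications.* 2nd ed., AMS, 2005.

[12] R. Triggiani. On the stabilizability problem in Banach space. *J. Math. Anal. Appl.* 52 (1975), 383–403.

[13] H. Yang. Boundary stabilization of multi-dimensional first-order quasilinear hyperbolic systems. arXiv:2610.13577, 2026.

[14] H. Yang and W.-A. Yong. Boundary control of multi-dimensional discrete-velocity kinetic models. arXiv:2312.10581, 2023.
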